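\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tS}{\tilde S}
\newcommand{\bone}{\mathbf{1}}

\begin{document}

\title{\bf Conductance at a planted community:\\ a short proof of local optimality, and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local clustering often ranks nodes by adjusted personalized PageRank and cuts the list at a local minimum of conductance. The main theorem of Wang, Tong and Wang states that, under the degree-corrected stochastic block model, a sharp local minimum occurs at the true community size. Their proof works on the event that the community is ranked first. On this event, and under their assumptions, we derive the full conclusion from one algebraic identity and one union bound. We also show that their assumptions do not make the event likely: the theorem as printed is false, already for two blocks and one seed. We add two explicit conditions that repair the ranking step, and so obtain a self-contained proof of a corrected theorem. The only outside result used is Bernstein's inequality.
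\end{abstract}

\section{Introduction}

Many questions about a large network concern a single community, of which some members, the seeds, are already known. A standard way to find the others is to sort the nodes by their adjusted personalized PageRank (aPPR) and keep an initial segment of small conductance \citep{ACL06}. \citet{WTW21} used this procedure to connect topics in other sciences with research areas in statistics. Their Theorem~1 supports it under the degree-corrected stochastic block model (DC-SBM, \citealp{KN11}). Let $\cC_n$ consist of the top $n$ of the $N$ nodes, let $\phi$ denote conductance, and let the target block $\cI_1$ have size $n_1$. The theorem asserts that, for some $n'$ with $n'-n_1=\Omega(N)$,
\begin{equation}\label{eq:claim}
\phi(\cC_{n_1})-\phi(\cC_n)\le-\frac1N\,\Omega_P(|n-n_1|)\qquad\text{uniformly for }1\le n\le n'.
\end{equation}

Theirs is the only proof we know of, and it has two steps. The \textit{ranking step} claims that $\cC_{n_1}=\cI_1$ with high probability. It is imported from \citet{CZR20}, who use entrywise eigenvector perturbation. The \textit{conductance step} deduces \eqref{eq:claim} on that event, along the lines of \citet{BC09}. It requires two population lemmas on confusion matrices and tensors, three tail bounds, and a Taylor expansion with four error terms.

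We replace the conductance step by a direct calculation. After a denominator is cleared, $\phi(C)-\phi(\cI_1)$ becomes a quadratic function of the set $C$ that vanishes at both $\emptyset$ and $\cI_1$. Its noise is bounded by a small multiple of the distance to the nearer of these two sets, and its population value dominates that bound. This gives the conductance step at full strength, with no added assumption.

The ranking step, however, is incorrect, and \textit{the printed theorem is false without a further hypothesis}. We give a counterexample to \eqref{eq:claim} itself. We then prove the ranking step, by a contraction argument, when the seeds are numerous enough and the population aPPR vector separates the target block. Neither requirement can be omitted from that step.

Several ingredients come from earlier work. Clearing the denominator is the device of \citet{D67}, which is standard in flow-based cluster improvement \citep{FLGM20}. Grouping a union bound by the number of misplaced nodes is familiar from \citet{BC09}. \citet{AKOR17} combined Bernstein's inequality with a maximum-norm bound on the resolvent to study PageRank on Chung--Lu graphs, and our ranking argument adapts this idea. For a planted Erd\H{o}s--R\'enyi subgraph, \citet{AKL18} proved concentration of PageRank at a typical node under essentially our seed condition. They also showed that concentration can fail with fewer seeds, because mass leaks to the neighbors of the seeds. Our counterexample exploits the same effect.

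Section~\ref{sec:main} gives the model and the results, and Section~\ref{sec:disc} comments on their scope. The whole proof of the corrected theorem is in Appendix~\ref{app:main}. Appendix~\ref{app:more} explains why the correction is needed.

\section{Methods and theoretical guarantees}\label{sec:main}

\subsection{Preliminaries and the DC-SBM}

A map $g$ divides $\cI=\{1,\dots,N\}$ into a fixed number $K\ge2$ of blocks $\cI_k$. Their sizes are $n_k=\tau_kN$, with each $\tau_k$ bounded away from zero. Node $i$ has a weight $\theta_i$. We write $\theta(X)=\sum_{i\in X}\theta_i$ and normalize so that $\theta(\cI_k)=n_k$. Given a fixed symmetric nonnegative matrix $S$ and a density $\rho=\rho_N\to0$, put
\[
\bar A_{ij}=\rho\,\theta_i\theta_jS_{g(i)g(j)}\quad(i,j\in\cI),\qquad
\tS_k=\sum_lS_{kl}\tau_l,\qquad \lambda=N\rho,\qquad \mu=N\lambda .
\]
The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}$, $i<j$, are independent Bernoulli$(\bar A_{ij})$ variables. Edge counts and degrees are denoted by
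\[
e(X,Y)=\sum_{i\in X}\sum_{j\in Y}A_{ij},\qquad d_i=e(\{i\},\cI).
\]
A bar marks the population version of any quantity, computed from $\bar A$ in place of $A$. For example, $\bar d_i=\lambda\theta_i\tS_{g(i)}$.

Fix a teleportation constant $\alpha\in(0,1)$ and let $\beta=1-\alpha$. (At $\alpha=1$ every node other than a seed has score zero.) The assumptions of \citet{WTW21} are the following.
\begin{enumerate}[label=(c.\arabic*)]
\item\label{c1} There are positive constants $L,U$ with $L\le\theta_i\le U$ for all $i$.
\item\label{c2} $\lambda>c_1(\beta/\Delta_\alpha)^2\log N$, where $c_1$ is a sufficiently large constant.
\item\label{c3} $S_{11}\min_{k>1}\tS_k>2\tS_1\max_{k>1}S_{1k}$.
\end{enumerate}
Here $\Delta_\alpha\le1$ is a block-level separation parameter. We use \ref{c2} only through its consequence $\lambda>c_1\beta^2\log N$. As in the original proof, \ref{c3} is understood to hold with a margin independent of $N$. It forces $S_{11}>0$ and bounds every $\tS_k$ away from zero, so $\bar d_i\asymp\lambda$ uniformly in $i$. Throughout, $N$ is sufficiently large, and constants may depend on $\alpha$ and on the fixed parameters of the model.

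\subsection{Adjusted personalized PageRank}

Let $\pi$ be a nonrandom probability vector supported on $\cI_1$. Its support is the set of seeds. With $D=\operatorname{diag}(d_i)$ and $P=D^{-1}A$, the personalized PageRank vector is the probability vector $p$ solving $p^\top=\alpha\pi^\top+\beta p^\top P$. The aPPR vector is $p^*=D^{-1}p$. Since $A$ is symmetric,
\begin{equation}\label{eq:appr}
p^*=\alpha f+\beta Pp^*,\qquad\text{where } f=D^{-1}\pi .
\end{equation}
The set $\cC_n$ consists of the $n$ nodes with the largest values of $p^*$, with ties broken arbitrarily.

Proposition~1 of \citet{WTW21} claims that $\cC_{n_1}=\cI_1$ with high probability for every such $\pi$. It rests on Theorem~1 of \citet{CZR20}, according to which $\bar p^*$ is constant on blocks. In the population version of \eqref{eq:appr}, the second term is constant on blocks, but the first term lives only on the seeds. We therefore use two further conditions.
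\begin{enumerate}[label=(c.\arabic*),start=4]
\item\label{c4} $\min_{i\in\cI_1}\bar p^*_i-\max_{j\notin\cI_1}\bar p^*_j\ge\Delta/\mu$ for a constant $\Delta>0$.
\item\label{c5} $\rho\ge c_2\|\pi\|_\infty\log N$, where $c_2$ is a sufficiently large constant, which may depend on $\Delta$.
\end{enumerate}

\begin{proposition}\label{prop:rank}
Under \ref{c1}--\ref{c5}, $\cC_{n_1}=\cI_1$ with probability $1-O(N^{-5})$.
\end{proposition}

The proof is in Appendix~\ref{app:rank}. Condition \ref{c4} asks the ranking to be right in the absence of noise, $1/\mu$ being the order of a typical score. It follows from \ref{c3} if $K=2$ or $\alpha\ge1/2$, but not in general. For $m$ seeds of equal weight, \ref{c5} reads $m\rho\ge c_2\log N$. Up to the logarithm, it is necessary for Proposition~\ref{prop:rank} unless block~1 is disconnected from the other blocks. These facts are verified in Appendix~\ref{app:cond}.

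\subsection{Conductance}

Following \citet{WTW21}, we define the conductance of a set $C$ by
\[
\phi(C)=\frac{e(C,\cI\setminus C)}{e(C,\cI)}=1-\frac{e(C,C)}{e(C,\cI)} .
\]

\begin{theorem}\label{thm:main}
Assume \ref{c1}--\ref{c3}. There are constants $c,\varepsilon>0$ such that the following hold with $n'=n_1+\lfloor\varepsilon N\rfloor\le N$.
\begin{enumerate}[label=(\roman*)]
\item With probability $1-O(N^{-5})$, every set $C$ with $1\le|C|\le n'$ that contains $\cI_1$ or is contained in $\cI_1$ satisfies
\[
\phi(C)-\phi(\cI_1)\ge\frac cN\,\bigl||C|-n_1\bigr| .
\]
\item For every $\pi$, with probability at least $\mathbb P(\cC_{n_1}=\cI_1)-O(N^{-5})$,
\begin{equation}\label{eq:main}
\phi(\cC_{n_1})-\phi(\cC_n)\le-\frac cN\,|n-n_1|\qquad\text{for all }1\le n\le n'.
\end{equation}
\item If \ref{c4} and \ref{c5} also hold, then \eqref{eq:main} holds with probability $1-O(N^{-5})$.
\end{enumerate}
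\end{theorem}

The proof is in Appendix~\ref{app:thm}. Two remarks relate the statement to the original one.
\begin{enumerate}[label=\alph*)]
\item Part (ii) yields \eqref{eq:claim}, with the same rate and a window of the same order, in every case where the conclusion of the original ranking step is true.
\item The original proof applies tail bounds for fixed sets to the sets $\cC_n$, although these depend on $A$. Part (i) covers all candidate sets at once, so this dependence causes no difficulty here.
\end{enumerate}

The next result shows that \ref{c1}--\ref{c3} alone do not imply \eqref{eq:claim}. It is proved in Appendix~\ref{app:counter}.

\begin{proposition}\label{prop:counter}
Let $K=2$, $n_1=n_2=N/2$, $\theta_i\equiv1$, $\rho=N^{-1/4}$, $S_{11}=S_{22}=1.6$ and $S_{12}=0.4$. Take one seed $v\in\cI_1$ and any fixed $\alpha\in(0,1)$. Then \ref{c1}--\ref{c3} hold, but with probability tending to one,
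\[
\phi(\cC_{n_1})>\phi(\cC_{n_1+1})>\dots>\phi(\cC_{n_1+m})\qquad\text{for some }m=(0.2+o(1))N^{3/4}.
\]
\end{proposition}

\section{Discussion}\label{sec:disc}

The local optimality of the planted block is a property of the graph, and it needs nothing beyond concentration of edge counts. Theorem~\ref{thm:main}(i) therefore applies to any ranking that puts the block first, whether or not it comes from PageRank. The restriction on the seeds is a limitation of aPPR, which favors the immediate neighbors of a small seed set regardless of their blocks.

We have not optimized the constants. Our necessity statements for \ref{c4} and \ref{c5} concern the ranking step, and we do not determine whether \eqref{eq:claim} can hold in some models where that step fails.

\appendix

\section{Proofs of the main results}\label{app:main}

\subsection{Concentration of edge counts}

We use Bernstein's inequality in the following form. If $Z$ is a sum of independent variables with values in $[0,b]$ and $\mathbb EZ\le w$, then
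\begin{equation}\label{eq:bern}
\mathbb P(|Z-\mathbb EZ|\ge\eta w)\le2\exp\{-\eta^2w/(3b)\}\qquad(0<\eta\le1).
\end{equation}
Let $M=\max\{1,U^2\max_{k,l}S_{kl}\}$, so that $\bar A_{ij}\le M\rho$.

\begin{lemma}\label{lem:conc}
Fix $\delta\in(0,1)$. Assume \ref{c1} and $\lambda\ge144M\delta^{-2}\log N$. With probability $1-O(N^{-5})$,
\begin{equation}\label{eq:conc}
|e(X,Y)-\bar e(X,Y)|\le\delta\lambda|X|\qquad\text{for all }X\subseteq\cI\text{ and }Y\in\{X,\cI,\cI_1,\dots,\cI_K\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $X$ and $Y$ with $|X|=m\ge1$. Grouped by unordered pairs, $e(X,Y)$ is a sum of independent variables in $[0,2]$. Its mean is at most $M\lambda m$. The mean differs from $\bar e(X,Y)$ only by diagonal terms, which total at most $M\rho m\le\delta\lambda m/2$. By \eqref{eq:bern} with $\eta=\delta/(2M)$, the bound fails with probability at most $2\exp\{-\delta^2\lambda m/(24M)\}\le2N^{-6m}$. There are at most $(K+2)N^m$ such pairs $(X,Y)$, and $\sum_{m\ge1}N^{-5m}=O(N^{-5})$.
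\end{proof}

In the next two proofs $\delta$ is a small constant, chosen at the end, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on it. Taking $X=\{i\}$ in \eqref{eq:conc} gives $d_i=(1+O(\delta))\bar d_i\asymp\lambda$ for all $i$.

\subsection{Proof of Proposition~\ref{prop:rank}}\label{app:rank}

Since $\|\pi\|_\infty\ge1/N$, condition \ref{c5} gives $\lambda\ge c_2\log N$, so we may work on the event \eqref{eq:conc}. Put $z=Pp^*$. By \eqref{eq:appr}, $p^*=\alpha f+\beta z$ and $z=\alpha Pf+\beta Pz$, and the same holds with bars. Subtracting,
\[
z-\bar z=\alpha(Pf-\bar P\bar f)+\beta(P-\bar P)\bar z+\beta P(z-\bar z).
\]
The stochastic matrix $P$ does not increase the maximum norm, so
\begin{equation}\label{eq:contract}
\alpha\|z-\bar z\|_\infty\le\|Pf-\bar P\bar f\|_\infty+\|(P-\bar P)\bar z\|_\infty .
\end{equation}
We show that both terms on the right are $O(\delta/\mu)$.

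The sum $(A\bar f)_i=\sum_jA_{ij}\pi_j/\bar d_j$ has independent nonnegative terms of size $O(\|\pi\|_\infty/\lambda)$. Its mean is $O(1/N)$ and differs from $(\bar A\bar f)_i$ by a diagonal term of size $O(\|\pi\|_\infty/N)=o(1/N)$. By \eqref{eq:bern}, $(A\bar f)_i=(\bar A\bar f)_i+O(\delta/N)$ except with probability $2\exp\{-\Omega(\delta^2\rho/\|\pi\|_\infty)\}$, which is at most $2N^{-6}$ by \ref{c5}. Hence, with probability $1-O(N^{-5})$, for all $i$,
\[
(Pf)_i=(1+O(\delta))\,(A\bar f)_i/\bar d_i=(\bar P\bar f)_i+O(\delta/\mu).
\]
Next, $\bar z_i=\sum_j\bar A_{ij}\bar p_j/(\bar d_i\bar d_j)$ depends only on $g(i)$ and is $O(\rho/\lambda^2)=O(1/\mu)$. By \eqref{eq:conc} with $X=\{i\}$, the $i$th rows of $P$ and $\bar P$ give each block the same mass up to $O(\delta)$. Thus $\|(P-\bar P)\bar z\|_\infty=O(\delta/\mu)$ as well.

From \eqref{eq:contract} and $f_i=(1+O(\delta))\bar f_i$ we obtain
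\begin{equation}\label{eq:entry}
p^*_i=(1+O(\delta))\,\bar p^*_i+O(\delta/\mu)\qquad\text{for all }i.
\end{equation}
Let $a=\min_{i\in\cI_1}\bar p_i^*$. Since $\sum_i\bar d_i\bar p^*_i=1$, we have $a=O(1/\mu)$. Every score in $\cI_1$ is therefore at least $a-O(\delta/\mu)$, while by \ref{c4} every other score is at most $a-\Delta/\mu+O(\delta/\mu)$. For small $\delta$ this gives $\cC_{n_1}=\cI_1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

By \ref{c2} we may work on the event \eqref{eq:conc}. Let $q=e(\cI_1,\cI_1)/e(\cI_1,\cI)$. Then $\bar q=\tau_1S_{11}/\tS_1$ and $q=\bar q+O(\delta)$. By \ref{c3} there is a constant $\gamma>0$ with
\[
\bar q\,\tS_k-2\tau_1S_{1k}\ge\gamma\qquad\text{for all }k>1.
\]
Choose a constant $\varepsilon>0$ with $\varepsilon\le L\gamma/(2M)$ and $\varepsilon\le1-\tau_1$. Let $C$ be as in (i) and let $X=C\,\triangle\,\cI_1$, so that $|X|=\bigl||C|-n_1\bigr|$. Define
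\begin{equation}\label{eq:H1}
H(C)=e(C,\cI)\,\{\phi(C)-\phi(\cI_1)\}=q\,e(C,\cI)-e(C,C).
\end{equation}
Since $H(\cI_1)=0$, expanding the edge counts gives
\begin{equation}\label{eq:H2}
H(C)=\pm\{q\,e(X,\cI)-2e(X,\cI_1)\}-e(X,X),
\end{equation}
with the plus sign if $C\supseteq\cI_1$ and the minus sign if $C\subseteq\cI_1$. Both formulas also hold with bars. Applying \eqref{eq:conc} to each of them, we find
\begin{equation}\label{eq:noise}
|H(C)-\bar H(C)|=O(\delta\lambda\min\{|C|,|X|\})=O(\delta\rho\,|C||X|),
\end{equation}
where the last step uses $\max\{|C|,|X|\}\ge n_1/2$. It remains to compute $\bar H(C)$.

\underline{Case 1}: $C\subseteq\cI_1$. By \eqref{eq:H1},
\[
\bar H(C)=\rho S_{11}\theta(C)\{n_1-\theta(C)\}=\rho S_{11}\theta(C)\theta(X)\ge S_{11}L^2\rho\,|C||X| .
\]

\underline{Case 2}: $C\supseteq\cI_1$. By \eqref{eq:H2} and $|X|\le\varepsilon N$,
\[
\bar H(C)=\lambda\sum_{i\in X}\theta_i\{\bar q\,\tS_{g(i)}-2\tau_1S_{1g(i)}\}-\bar e(X,X)
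\ge(L\gamma-M\varepsilon)\lambda|X|\ge\frac{L\gamma}{2}\rho\,|C||X| .
\]

In both cases \eqref{eq:noise} gives $H(C)=\Omega(\rho|C||X|)$ once $\delta$ is small. Dividing by $e(C,\cI)=O(N\rho|C|)$ proves (i). If $\cC_{n_1}=\cI_1$, then every $\cC_n$ contains $\cI_1$ or is contained in it, so (ii) follows. Part (iii) follows from (ii) and Proposition~\ref{prop:rank}. \qed

\section{Additional results on the assumptions}\label{app:more}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Here $\tS_1=\tS_2=1$ and $\lambda=N^{3/4}$, and $\Delta_\alpha$ is a positive constant determined by $S$, $\tau$ and $\alpha$. Thus \ref{c1}--\ref{c3} hold. Let $\sigma_i=1$ on $\cI_1$ and $\sigma_i=-1$ on $\cI_2$. By \eqref{eq:bern} with $\eta=N^{-1/8}$ and a union bound, the following hold uniformly, with probability tending to one.
\begin{itemize}
\item Every node has $(0.8+o(1))\lambda$ neighbors in its own block and $(0.2+o(1))\lambda$ in the other.
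\item Every $i\ne v$ has $(1+0.36\sigma_i+o(1))N\rho^2$ neighbors in common with $v$.
\end{itemize}
For the second item, the products $A_{ij}A_{jv}$ are independent over $j\ne i,v$, and $N\rho^2=N^{1/2}$. The two coefficients are $(1.6^2+0.4^2)/2=1.36$ and $1.6\times0.4=0.64$.

The matrix $R=\alpha(I-\beta P)^{-1}=\alpha\sum_{s\ge0}\beta^sP^s$ is stochastic, and \eqref{eq:appr} gives
\[
p^*=Rf=\alpha f+\alpha\beta Pf+\beta^2RP^2f,\qquad f=\bone_v/d_v,
\]
where $\bone_v$ is the indicator vector of $v$. Errors in vectors are measured in the maximum norm. Since $(P^2f)_i=\sum_jA_{ij}A_{jv}/(d_id_jd_v)$, the two items above show that
\[
\mu P^2f=\bone+0.36\sigma+t\bone_v+o(1)\qquad\text{with }t=O(1/\rho).
\]
We apply $R$ to each term. First, $R\bone=\bone$. Second, $P\sigma=0.6\sigma+o(1)$, and so $R\sigma=\kappa\sigma+o(1)$ with $\kappa=\alpha/(1-0.6\beta)>0$. Third, for $i\ne v$ we have $(R\bone_v)_i=\beta(RP\bone_v)_i=O(1/\lambda)$, and $t/\lambda=o(1)$. Consequently
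\[
\mu p^*_i=(\alpha\beta+o(1))\frac{A_{iv}}{\rho}+\beta^2(1+0.36\kappa\sigma_i)+o(1)\qquad(i\ne v),
\]
while $\mu p^*_v\ge\alpha\mu/d_v\to\infty$.

The ranking therefore begins with $v$ and its $o(N)$ neighbors, continues with the rest of $\cI_1$, and ends with the rest of $\cI_2$. Let $m=(0.2+o(1))\lambda$ be the number of neighbors of $v$ in $\cI_2$. Exactly $m$ nodes of $\cI_1$ are missing from $\cC_{n_1}$, and they occupy positions $n_1+1,\dots,n_1+m$. Each of them has at least $(0.8+o(1))\lambda-m=(0.6+o(1))\lambda$ neighbors in $\cC_{n_1}$, which is more than half its degree. Adding these nodes one at a time thus decreases the cut $e(C,\cI\setminus C)$ and increases the volume $e(C,\cI)$ at every step. \qed

\subsection{Conditions \ref{c4} and \ref{c5}}\label{app:cond}

\noindent\textbf{The population gap.}
Let $Q_{kl}=S_{kl}\tau_l/\tS_k$, a stochastic matrix, and let $y_k\ge0$ be the value of $\mu\bar z$ on block $k$. The equation $\bar z=\alpha\bar P\bar f+\beta\bar P\bar z$ becomes
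\[
y=Qx,\qquad x_1=\frac{\alpha}{\tau_1\tS_1}+\beta y_1,\qquad x_k=\beta y_k\quad(k>1).
\]
We have $\mu\bar p_i^*\ge\beta y_{g(i)}$, with equality unless $i$ is a seed. So \ref{c4} holds whenever $y_1$ exceeds $y_+=\max_{k>1}y_k$ by a constant. By \ref{c3}, $Q_{11}$ exceeds $2r$ by a constant, where $r=\max_{k>1}Q_{k1}$. If $K=2$, the required gap follows from
\[
y_1-y_2=(Q_{11}-r)\Bigl\{\frac{\alpha}{\tau_1\tS_1}+\beta(y_1-y_2)\Bigr\}.
\]
If $\alpha\ge1/2$, then $y_+\le rx_1+\beta y_+$ gives $y_+\le2rx_1$. The gap follows because $y_1\ge Q_{11}x_1$ and $x_1\ge\alpha/(\tau_1\tS_1)$.

In general \ref{c4} can fail although \ref{c3} holds. Take $\alpha=0.15$, $\tau=(1,1,60)/62$ and
\[
S\propto\begin{pmatrix}30&10&1\\10&90&0\\1&0&1.65\end{pmatrix},
\qquad\text{so that}\qquad
Q=\begin{pmatrix}0.3&0.1&0.6\\0.1&0.9&0\\0.01&0&0.99\end{pmatrix}.
\]
All $\tS_k$ are equal, so \ref{c3} holds. Solving gives $x=x_1(1,17/47,17/317)^\top$, whence $y_1<0.37x_1$ and $y_2>0.42x_1$. The estimate \eqref{eq:entry} did not use \ref{c4}. Under \ref{c1}, \ref{c2} and \ref{c5}, it shows that with high probability all of block~2 outranks every node of block~1 that is not a seed.

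\medskip
\noindent\textbf{The number of seeds.}
Assume \ref{c1}--\ref{c3} and that $S_{1k}>0$ for some $k>1$. Let $v$ be a seed of largest weight. On the event \eqref{eq:conc} with $\delta$ small, $v$ has a neighbor $j\in\cI_k$. Then
\[
p^*_j\ge\frac{\alpha\beta\pi_v}{d_jd_v}=\Omega\Bigl(\frac{\|\pi\|_\infty}{\lambda^2}\Bigr),
\qquad\text{whereas}\qquad
\min_{i\in\cI_1}p^*_i\le\frac1{e(\cI_1,\cI)}=O\Bigl(\frac{\rho}{\lambda^2}\Bigr).
\]
Hence $\cC_{n_1}\ne\cI_1$ with probability $1-O(N^{-5})$ as soon as $\|\pi\|_\infty/\rho$ exceeds a large constant. Since $\rho\to0$, this includes every seed set of bounded size.

\end{document}
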